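\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{amsmath}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecb}{\mathbf{b}}
\newcommand{\vecp}{\mathbf{p}}
\newcommand{\deb}{\mathrm{de}}
\newcommand{\cre}{\mathrm{cr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{\sffamily #1.}\ }
\nolinenumbers

\title{The Power of Resale in Claims Trading}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a claims trade, one bank sells a debt claim to another for cash. In financial networks, this operation has been studied as a one-off measure to rescue a bank. We ask what becomes possible when claims can be \emph{resold}, that is, in a sequence of bilateral trades none of which harms its seller or its buyer. We work in the Eisenberg--Noe model with monotone payment functions, maximal clearing and no default cost.

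Suppose claims are divisible, at least three banks have debt, and some bank without debt (the broker) has a positive amount of cash, however small. We show that, whatever the network, some finite sequence makes every bank solvent, except possibly the largest bank other than the broker. For proportional payments, we give an explicit upper bound on the assets this last bank can reach. The bound is exact if the next largest bank is solvent and is not the broker. It depends only on balance sheet totals, and it shows that other defaults \emph{help} the rescue.

For indivisible claims, we obtain a similar rescue if the average bank can afford the largest claim, one bank is larger than all others by a margin, and a reachability condition holds. Without the first condition, deciding whether a single bank can be saved is strongly NP-hard. If instead the seller must profit strictly in each step, then every sequence of indivisible trades has polynomial length under piecewise-linear payments.
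\end{abstract}

\section{Introduction}

Private rescues of financial institutions tend to be crowded affairs. The recapitalization of Long-Term Capital Management in 1998 involved fourteen firms, and the attempt to support First Republic Bank in 2023 involved eleven. One reason is that money given to a bank in default flows on to all of its creditors. A rescuer who acts alone pays for everybody.

Hoefer, Ventre and Wilhelmi~\cite{HVW} proposed \emph{claims trading} as a rescue that needs only two parties. A bank $v$ sells claims to a buyer $w$, who may pay more than they are worth. The trade is \emph{creditor-positive} if $v$ strictly gains and $w$ loses nothing, because the premium returns to $w$ through the network. This is a demanding condition. If any part of the premium ends up with another solvent bank, the trade fails.

However, a claim that has been bought can be sold again. A sale at market value harms nobody, but it changes where later payments go. This raises a basic question: \emph{Which defaults can be removed by a sequence of bilateral claims trades, if no trade may harm either of its parties?} One might expect the answer to depend on the network and on the available liquidity. For divisible claims, we show that an arbitrarily small amount of cash in the hands of a broker removes almost all of this dependence. The obstacle that remains is size.

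\myparagraph{Related Work}
We build on the model of Eisenberg and Noe~\cite{EN} with monotone payment functions~\cite{BHS}. The authors of~\cite{HVW} optimize one trade, possibly of several claims. Their results were extended to divisible claims, donations and default cost in~\cite{HHW}, and to minimal clearing in~\cite{BHH}. All three papers consider a single operation. To our knowledge, sequences of claims trades have not been analyzed. Rescues by consortia are studied in~\cite{RV}.

Sequences have been studied for debt swaps~\cite{PW,FHW}, in which two creditors exchange claims of equal liability. For edge-ranking payments, Froese, Hoefer and Wilhelmi~\cite{FHW} bound the length of sequences of semi-positive swaps that all improve one fixed bank. They also prove hardness of optimization and reachability problems. Swaps preserve the cash and the nominal claims of every bank, so they cannot save a bank whose liabilities exceed their sum. Claims trades have no such invariant.

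Several of our ideas have precedents elsewhere. Free riding among dispersed claimholders is a classical theme~\cite{GH}, and trading is known empirically to concentrate the ownership of distressed debt~\cite{IIS}. The use of money to split a multilateral exchange into bilateral ones goes back at least to~\cite{Feldman,OS}; in our setting, the values of the goods also depend on who owns them. Our hardness proof follows a pattern from packing reconfiguration~\cite{ID,KKMN}, and one of our lemmas adapts the level algorithm for preemptive scheduling~\cite{HLS}.

\myparagraph{Contribution}
Let $n$ be the number of banks, $m$ the number of claims, and $\Lambda$ the total liabilities of the banks initially in default. We call a trade \emph{voluntary} if it harms neither party.

In Section~\ref{sec:whole}, claims are indivisible as in~\cite{HVW}. Every sequence of creditor-positive trades has length $O(mn^2)$ for proportional payments and $O(m^2n)$ for edge-ranking payments, regardless of the numbers involved (Theorem~\ref{thm:short}). Voluntary trades can achieve much more. Under three conditions on cash, size and reachability, they save all banks but the largest (Theorem~\ref{thm:whole}). Without the condition on cash, the rescue problem is strongly NP-hard (Theorem~\ref{thm:hard}).

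Our main results are in Section~\ref{sec:div}. Here claims are divisible, a bank without debt has cash $\eps>0$, and three banks each owe a claim of at least $\eps$. For all monotone payment functions, $O(mn^3+\Lambda/\eps)$ voluntary trades save every bank except possibly the largest one other than the broker (Theorem~\ref{thm:main}). The term $\Lambda/\eps$ cannot be avoided.

For proportional payments, we then determine when the largest bank is \emph{too big to save} (Theorem~\ref{thm:threshold}). We give an explicit threshold $A^*$ such that the bank cannot be saved if its liabilities exceed $A^*$. It can be saved if they are below $A^*$, provided the next largest bank is solvent and is not the broker. If that bank is in default, the threshold is correct within a factor of two. We leave open the exact value in this case, as well as the boundary case of liabilities equal to $A^*$.

Our sequences remove defaults without creating equity, and many of their trades leave both parties indifferent. We show that such sequences exist, not that uncoordinated traders would find them. Two proofs are deferred to Appendix~\ref{app}.

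\section{Model and Preliminaries}

A financial network $\calF$ has a set $V$ of $n$ banks and a set $E$ of $m$ claims. Claim $e$ has a debtor $\deb(e)$ and a liability $\ell_e>0$, and we call it a claim \emph{on} $\deb(e)$. The claims on $v$ have total liability $L_v$. Bank $v$ has external assets, or \emph{cash}, $a^x_v\ge 0$. The total cash is $X$.

Bank $v$ holds a share $\beta_{e,v}\ge0$ of claim $e$, where $\sum_v\beta_{e,v}=1$. No bank ever holds a claim on itself. If claims are \emph{indivisible}, all shares are 0 or 1, and $e$ is an edge from $\deb(e)$ to its creditor $\cre(e)$. If claims are \emph{divisible}, as in~\cite{HHW}, shares are arbitrary.

\myparagraph{Payment Functions}
A bank $v$ with assets $b$ pays $f_e(b)\in[0,\ell_e]$ on each claim $e$ on $v$. These functions are non-decreasing and sum to $\min\{b,L_v\}$, so they are continuous. Payments are \emph{proportional} if $f_e(b)=\ell_e\min\{b/L_v,1\}$. They are \emph{edge-ranking} if each bank settles its debts one by one in a fixed order.

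\myparagraph{Clearing States}
A vector $\vecb\ge 0$ is \emph{feasible} if it is a fixed point of the monotone map
\[
\Phi(\vecb)_v=a^x_v+\sum_{e\in E}\beta_{e,v}\,f_e(b_{\deb(e)}).
\]
The \emph{clearing vector} $\veca$ is the greatest feasible vector. By the Knaster--Tarski theorem, it exists and dominates every $\vecb$ with $\vecb\le\Phi(\vecb)$. We call $a_v$ the assets of $v$, and write $a(S)=\sum_{v\in S}a_v$ and $p_e=f_e(a_{\deb(e)})$.

A share $\sigma$ of $e$ has \emph{value} $\sigma p_e$. Thus the \emph{holdings} of $v$, its cash and shares, have total value $a_v$, and the claims on $v$ have total value $\min\{a_v,L_v\}$. Bank $v$ is \emph{solvent} if $a_v\ge L_v$ and \emph{in default} otherwise. Its \emph{equity} is $(a_v-L_v)^+$, and its \emph{size} is $K_v=\max\{a_v,L_v\}$.

\myparagraph{Claims Trades}
In a \emph{trade}, a seller $v$ passes a share $0<\sigma\le\beta_{e,v}$ of one claim $e$ to a buyer $w\notin\{v,\deb(e)\}$. The buyer pays a \emph{return} $\rho$ in cash, where $0\le\rho\le\min\{\sigma\ell_e,a^x_w\}$. For $\sigma=1$ this is the single trade of~\cite{HVW}. In a \emph{multi-trade}, several claims pass from $v$ to $w$ at once. Primes denote quantities after a trade.

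\begin{definition}
A trade or multi-trade is \emph{voluntary} if $a'_v\ge a_v$ and $a'_w\ge a_w$. It is \emph{creditor-positive} if, in addition, $a'_v>a_v$. It is \emph{fair} if the return equals the value of what is sold, and a \emph{gift} if the return is $0$.
\end{definition}

A fair trade keeps $\veca$ feasible, so it is voluntary. It may still raise the clearing vector by closing a cycle. To \emph{save} a bank means to make it solvent by a finite sequence of voluntary trades.

\begin{example}\label{ex}
Let $N$ be a positive integer, and let payments be proportional. Bank $u$ owes $2N$ to each of $s_1$ and $s_2$. Each $s_i$ owes $N$ to $u$ and $4N$ to the other. The only cash is one unit held by an isolated bank $z$. Then $a_u=2N<L_u$ and $a_{s_i}=5N=L_{s_i}$.

Consider four fair trades, each of value 1. First $z$ buys part of the claim of $s_1$ on $s_2$. Then $s_1$ buys part of the claim of $s_2$ on $u$. Next $s_2$ buys part of the claim of $u$ on $s_1$. Finally $u$ buys the part held by $z$, and the cash is back at $z$. After $N$ such rounds, $s_1$ holds all claims on $u$. It now gives $u$ a claim on $s_2$ of value $2N$. This makes $u$ solvent, and the entire gift flows back to $s_1$. \hfill$\blacksquare$
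\end{example}

\myparagraph{Properties of Voluntary Trades}
Part (b) of the next lemma is the Pareto property known from~\cite{PW,FHW,HVW}. Part (c) lets us control the effects of cycles.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item Every feasible vector $\vecb$ satisfies $\sum_v(b_v-L_v)^+=X$.
\item A voluntary trade or multi-trade yields $\veca'\ge\veca$ and preserves the equity and the size of every bank. In particular, solvent banks never gain.
\item Let $\vecb$ be feasible. Call a claim \emph{anchored} if some bank $s$ with $b_s\ge L_s$ holds a positive share of it. Then $p_e=f_e(b_{\deb(e)})$ for every anchored $e$. If the debtors of unanchored claims hold only anchored claims, then $\vecb=\veca$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Summing the fixed-point equations gives $\sum_v b_v=X+\sum_v\min\{b_v,L_v\}$.

(b) Let $\vecb=\max\{\veca,\veca'\}$ coordinate-wise. For $y\in\{v,w\}$ we have $\Phi'(\vecb)_y\ge a'_y=b_y$. For every other $y$, the maps $\Phi_y$ and $\Phi'_y$ coincide, so again $\Phi'(\vecb)_y\ge b_y$. Hence $\veca'\ge\vecb\ge\veca$. No equity falls, and by (a) their sum is constant.

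(c) Since $\veca\ge\vecb$, part (a) gives $a_s=b_s$. So no claim of which $s$ holds a share pays more under $\veca$ than under $\vecb$. Under the last assumption, every debtor $t$ of an unanchored claim therefore has $a_t=b_t$. Then all payments agree, and $\veca=\Phi(\veca)=\Phi(\vecb)=\vecb$.
\end{proof}

\begin{lemma}\label{lem:one}
Suppose payments are proportional and $u$ is the only bank in default. A voluntary trade or multi-trade that leaves $\veca$ unchanged is fair. One that changes $\veca$ takes place between $u$ and a bank that holds all claims on $u$.
\end{lemma}
\begin{proof}
The first statement follows from the equation of the seller. If $\veca$ changes, then $a_u$ rises and nothing else does. Bank $u$ holds claims on solvent banks only, so it must be a party. The payment on every claim on $u$ rises strictly, so a holder other than the second party would gain.
\end{proof}

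Hence Example~\ref{ex} initially admits no creditor-positive trade or multi-trade at all. Moreover, before $a_u$ can rise, claims on $u$ of value at least $N$ must change hands in fair trades. Each of these moves value at most $X=1$, so every rescue needs at least $N=\Lambda/4$ trades.

\section{Trading Indivisible Claims}\label{sec:whole}

\subsection{Creditor-Positive Trades}

Returns are real numbers, and the gain from a creditor-positive trade can be arbitrarily small. Nevertheless, such trades run out quickly. For piecewise-linear payments, a \emph{breakpoint} of $v$ is a value in $(0,L_v]$ at which one of its payment functions changes slope. Let $k$ be the total number of breakpoints of all banks. Then $k\le n$ for proportional and $k\le m$ for edge-ranking payments.

\begin{theorem}\label{thm:short}
For indivisible claims and piecewise-linear payments, every sequence of creditor-positive trades and multi-trades has length at most $(k+1)mn$.
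\end{theorem}
\begin{proof}
As in~\cite{FHW,BHH}, call $e$ \emph{active} if $f_e$ has positive slope to the right of $a_{\deb(e)}$. Every bank has a path of active edges to a solvent bank. Otherwise, the slopes form a stochastic matrix on the banks it can reach, and adding a small multiple of a stationary distribution to $\veca$ gives a larger feasible vector. Let $d(y)\le n-1$ be the length of a shortest such path from $y$, and let $\Psi=\sum_{e}d(\cre(e))$.

At most $k$ trades take some bank $y$ to or past a breakpoint, meaning that one lies in $(a_y,a'_y]$. We show that every other trade decreases $\Psi$. The length is then at most $k+(k+1)m(n-1)\le(k+1)mn$.

Such a trade, with seller $v$ and buyer $w$, changes neither the set of active claims nor the set of solvent banks. The set $I=\{y\mid a'_y>a_y\}$ contains $v$ and no solvent bank. The payment on each active edge with debtor in $I$ rises strictly, so its creditor after the trade lies in $I\cup\{w\}$. Thus, after the trade, every active path from $v$ to a solvent bank visits $w$. This gives $d'(w)<d'(v)$.

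Every active edge $(y,y')$ of the old network satisfies $d'(y)\le1+d'(y')$. This is clear if it was not traded. Otherwise $y'=v$, and $d'(y)\le1+d'(w)\le1+d'(v)$. Induction along shortest paths gives $d'\le d$. So no term of $\Psi$ grows, and the term of each traded edge falls from $d(v)$ to $d'(w)<d(v)$.
\end{proof}

\subsection{Voluntary Trades}

Let $\ell$ and $\ell_{\min}$ be the largest and the smallest liability of a claim. The next theorem uses only the single trades of~\cite{HVW}, and each trade can be read off from the current clearing vector.

\begin{theorem}\label{thm:whole}
Consider a network with indivisible claims and monotone payments. Suppose that
\begin{enumerate}[(i)]
\item the total cash is $X\ge n\ell$,
\item some bank $h$ has $a_h\ge L_v+3\ell$ for all $v\ne h$, and
\item every bank $u\ne h$ in default is reachable from a solvent bank by a directed path that avoids $h$.
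\end{enumerate}
Then $O(mn+\Lambda/\ell_{\min})$ voluntary trades make all banks other than $h$ solvent.
\end{theorem}
\begin{proof}
For each $u\neq h$ in default, let $e_u$ be the last edge of a shortest path as in (iii). We treat these banks in phases, in order of decreasing path length. The phase of $u$ ends as soon as $u$ is solvent. In this phase, banks other than $u$ and $h$ sell only claims on $u$. Hence every bank $u$ still holds $e_u$ when its own phase starts. Conditions (i) and (ii) hold throughout by Lemma~\ref{lem:basic}.

Assume for now that $h$ has cash at least $\ell$ before each purchase. First, $h$ buys all claims on $u$ in fair trades. From then on, a trade between $h$ and $u$ that shifts a net value $\delta\in[0,L_u-a_u]$ to $u$ is voluntary, because adding $\delta$ to $a_u$ gives a feasible vector.

Let $e=e_u$. Bank $h$ buys $e$ for $\min\{\ell_e,\,p_e+L_u-a_u\}$. If $u$ is still in default, it has received $\ell_e$. It then buys $e$ back for $\max\{0,\,p_e-(L_u-a_u)\}$, computed from the current values. Such a round trip saves $u$ or raises $a_u$ by at least $\ell_e$. So $\lceil L_u/\ell_{\min}\rceil$ round trips suffice.

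It remains to fund $h$ whenever it has cash below $\ell$ before a purchase. By (i), some bank $t\ne h$ then has cash at least $\ell$. Moreover, $h$ holds claims on banks other than $u$ of total value more than $a_h-\ell-a_u>0$. If some bank with cash at least $\ell$ may hold one of them, it buys it in a fair trade.

Otherwise, all of them are claims on $t$, and no other bank has cash at least $\ell$. In particular, $t\ne u$. The claims held by $u$, apart from $e_u$, then have value more than $a_u-2\ell$. They cannot all be claims on $t$, since the claims on $t$ would have value more than $a_h-3\ell\ge L_t$. So $u$ sells one of them to $t$ in a fair trade.

We repeat this until $h$ has cash at least $\ell$. Count each claim held by $u$ once, and each claim held by $h$ on a bank other than $u$ twice. Every funding trade lowers this count. Purchases of claims on $u$ and complete round trips do not raise it. Thus a phase has at most $2m$ funding trades.
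\end{proof}

When cash is scarce, indivisible claims can block each other.

\begin{theorem}\label{thm:hard}
For indivisible claims and proportional payments, it is strongly NP-hard to decide whether a given bank can be saved. This holds even if it is the only bank in default and conditions (ii) and (iii) are satisfied.
\end{theorem}

\section{Trading Divisible Claims}\label{sec:div}

In this section claims are divisible, and the three conditions of Theorem~\ref{thm:whole} are replaced by the following one.

\begin{definition}
For $\eps>0$, a network is \emph{$\eps$-liquid} if it has a bank $z$, the \emph{broker}, with $L_z=0$ and $a^x_z\ge\eps$, and three claims of liability at least $\eps$ with distinct debtors.
\end{definition}

Every network with three debtors becomes $\eps$-liquid, for all small $\eps$, when we add an isolated bank with cash $\eps$. The three claims ensure that any two banks have something they are allowed to trade.

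\subsection{Saving All Banks but the Largest}

\begin{theorem}\label{thm:main}
Consider an $\eps$-liquid network with divisible claims and monotone payments. Let $u_1,u_2$ be the two banks of largest size in $V\setminus\{z\}$, with $K_{u_1}\ge K_{u_2}$ and ties broken arbitrarily. There is a sequence of $O(mn^3+\Lambda/\eps)$ voluntary trades after which every bank $v$ has assets at least $\min\{L_v,K_{u_2}\}$. In particular, all banks other than $u_1$ are solvent.
\end{theorem}

Example~\ref{ex} shows that $\Omega(\Lambda/\eps)$ trades can be necessary, even with four banks.

Call a network \emph{ready} if $z$ has cash more than $\eps/2$. In a ready network, $z$ can \emph{anchor} all claims: it buys a tiny share of each claim it does not yet hold, in fair trades, and stays ready. This does not change the clearing vector. Indeed, after such a purchase of $e$, Lemma~\ref{lem:basic}(c) gives $p'_e=p_e$. So $\veca'$ is also feasible before the purchase, and $\veca'=\veca$.

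Our first lemma shows that fair trades can rewire the network at will. For two networks that differ only in shares and cash, let $\dist(\calF,\calF')=\sum_{e,v}|\beta_{e,v}-\beta'_{e,v}|\,p_e$, with the payments $\vecp$ of $\calF$.

\begin{lemma}[Rewiring]\label{lem:rewire}
Let $\calF$ and $\calF'$ be ready networks that differ only in shares and cash. If the clearing vector $\veca$ of $\calF$ is feasible in $\calF'$, then $O(mn^2+\dist(\calF,\calF')/\eps)$ fair trades transform $\calF$ into $\calF'$.
\end{lemma}
\begin{proof}
All returns are computed from $\vecp$, so $\veca$ stays feasible. Let $\calG$ and $\calG'$ result from $\calF$ and $\calF'$ when $z$ anchors all claims at these prices. We choose the shares so small that both networks are ready and $\dist(\calG,\calG')\le\dist(\calF,\calF')+\eps$. We have seen how to reach $\calG$.

To get from $\calG$ to $\calG'$, match for each claim the banks whose share must fall with those whose share must rise, using at most $n$ arcs from sellers to buyers. Claims with $p_e=0$ are simply given away along their arcs. Weight every other arc by the value it moves. Since $\veca$ is feasible in both networks, the net inflow of a bank equals the drop in its cash. Decompose this flow into at most $mn$ simple cycles and paths, such that the paths ending in a bank have total weight at most its cash in $\calG$.

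We execute the cycles first, in portions of at most $\eps/2$. If $z$ is not on a cycle, we insert it into one arc as an intermediary. Bank $z$ buys from its predecessor, which spends the return on buying from its own predecessor, and so on until the cash is back at $z$. Afterwards, we execute each path backwards in the same way, using the cash of its last bank. A cycle of length $l$ and weight $\omega$ needs at most $(l+1)\lceil2\omega/\eps\rceil$ trades, and a path needs at most $n$. This gives the stated bound.

The share of $z$ in a claim never drops below the smaller of its shares in $\calG$ and $\calG'$. So all claims stay anchored, $\veca$ stays the clearing vector, and the trades are fair.

Finally, $z$ sells back the tiny shares to get from $\calG'$ to $\calF'$. The buyers have the cash by construction of $\calG'$. By Lemma~\ref{lem:basic}(c), a fair trade does not change the payment on a claim of which $z$ still holds a share. Hence these sales are fair as well.
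\end{proof}

Next, we concentrate the debt of a set of banks so that nobody can ride for free.

\begin{lemma}[Collecting]\label{lem:collect}
In a ready network, let $I$ be a set of banks in default, $w\notin I\cup\{z\}$, and $W=I\cup\{w\}$. Suppose that $a_t\le a_w$ for all $t\notin I\cup\{z\}$, and $a_i\le a(W\setminus\{i\})$ for all $i\in I$. Then $O(mn^2+a(I)/\eps)$ fair trades lead to a ready network in which $\veca$ is feasible, all claims on $I$ are held within $W$, and $z$ holds a share of every other claim.
\end{lemma}
\begin{proof}
Let $z$ anchor all claims, and call the result $\calF$. We measure all values by $\vecp$. Let $Y(\calF')$ be the value of the claims on $I$ held within $W$ in a network $\calF'$. Consider all networks $\calF'$ in which $\veca$ is feasible, the cash of $z$ and its shares of claims on $V\setminus I$ are at least as in $\calF$, and
\[
\dist(\calF,\calF')\le6\,\bigl(Y(\calF')-Y(\calF)\bigr).
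\]
This set is compact and contains $\calF$. Let $\calF'$ maximize $Y$ on it.

Suppose $Y(\calF')<a(I)$. Then some $v\notin W$ holds a positive value of claims on some $i\in I$. The holdings of $W$ have value $a(I)+a_w$. Less than $a(I)$ of this consists of claims on $I$. At most $a_w$ consists of claims on $v$, since $a_v\le a_w$ or $v=z$. So some $y\in W$ has a holding $g$ of positive value that is either cash or a claim on a bank outside $I\cup\{v\}$.

If $y\ne i$, let $y$ and $v$ exchange a small value $\delta$ of $g$ for the same value of claims on $i$. If $y=i$, note that $W\setminus\{i\}$ has assets at least $a_i$ but holds less than $a_i$ in claims on $i$. So some $y'\in W\setminus\{i\}$ has a holding $g'$ of positive value that is not a claim on $i$. Move a value $\delta$ of claims on $i$ from $v$ to $y'$, of $g'$ from $y'$ to $i$, and of $g$ from $i$ to $v$.

In both cases, no bank receives its own debt, and $z$ can lose only claims on $I$. Moreover, $Y$ grows by $\delta$ and the distance by at most $6\delta$. This contradicts the choice of $\calF'$. Hence $Y(\calF')=a(I)$. We assign all worthless claims on $I$ to $w$ and apply Lemma~\ref{lem:rewire}.
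\end{proof}

\begin{lemma}[Lifting one bank]\label{lem:lift}
In a ready network obtained from an $\eps$-liquid one, let $w$ have the largest assets in $V\setminus\{z\}$. Let $u$ be a bank and $a_u<A\le\min\{L_u,a_w\}$. Then $O(mn^2+L_u/\eps)$ voluntary trades lead to a ready network in which $u$ has assets $A$ and all other assets are unchanged.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:collect} with $I=\{u\}$. From now on, $w$ holds all claims on $u$, and $z$ keeps a share of all others. By Lemma~\ref{lem:basic}(c), every feasible vector is the clearing vector. So a trade that shifts a net value $\delta\in[0,A-a_u]$ from $w$ to $u$ raises $a_u$ by $\delta$ and changes no other assets.

The holdings of $w$ other than claims on $u$ have value $a_w-a_u\ge A-a_u$. Bank $w$ gives the claims among them to $u$, and stops when $a_u=A$. If the claims run out first, then $w$ has cash at least $A-a_u$, which it passes on in rounds.

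Fix a claim $e$ with $\ell_e\ge\eps$ and $\deb(e)\notin\{u,w\}$. In each round, let $\delta=\min\{\eps/2,A-a_u\}$ and $\sigma=\delta/(\ell_e+p_e)\le1/2$. Bank $w$ buys a share $\sigma$ of $e$ at the fair price, gives it to $u$, buys it back for $\sigma\ell_e$, and gives it to $u$ again. This costs $\delta$ in cash. The last three trades shift the values $\sigma p_e$, $\sigma(\ell_e-p_e)$ and $\sigma p_e$ to $u$, which sum to $\delta$.

In the first round, $w$ obtains the share by buying a $\sigma$-fraction from every holder of $e$. In later rounds, it buys the share from $u$. There are at most $\lceil2L_u/\eps\rceil$ rounds.
\end{proof}

This lemma cannot lift a bank above the largest current assets. To get beyond this level, we let two banks in default hold each other's debt.

\begin{lemma}[Lifting two banks]\label{lem:pair}
In a ready network obtained from an $\eps$-liquid one, let $I$ consist of two banks in default with equal assets. Then $O(mn^2+a(I)/\eps)$ voluntary trades lead to a ready network in which one of them is solvent and all assets outside $I$ are unchanged.
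\end{lemma}
\begin{proof}
Let $w$ have the largest assets outside $I\cup\{z\}$. It exists because there are three debtors. Apply Lemma~\ref{lem:collect}. Every network below has a feasible vector that agrees with $\veca$ outside $I$, and all claims on $V\setminus I$ are anchored. By Lemma~\ref{lem:basic}(a) and (c), the banks outside $I$ keep their equities and payments, and hence their assets.

For $i\in I$, let $\mu_i$ be the value of its cash and its claims on $V\setminus I$, and let $\mu=\sum_{i\in I}\mu_i$. For any distribution of the claims on $I$ within $I\cup\{w\}$, consider the system
\[
b_i=\mu_i+\sum_{e:\,\deb(e)\in I}\beta_{e,i}\,f_e(b_{\deb(e)}),\qquad i\in I.
\]
Let $\out(\vecb)$ be the amount that $I$ pays to $w$. Summing the two equations shows that every solution satisfies
\begin{equation}\label{eq:out}
\out(\vecb)+\sum_{i\in I}(b_i-L_i)^+=\mu.
\end{equation}
Call a solution \emph{good} if $b_i\le L_i$ for both $i$, or equivalently if $\out(\vecb)=\mu$. The current assets form a good solution. Every good solution pays $w$ the same amount, so it extends by $\veca$ to a feasible vector. Since $\out$ is monotone, \eqref{eq:out} also shows that a solution dominating a good solution of the same system is good.

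While both banks are in default, $w$ picks a claim on one of them, of which it holds a share $\bar\sigma>0$, and gives a share $\sigma\le\bar\sigma$ to the other. Let $\vecb(\sigma)$ be the greatest solution after this gift. It is non-decreasing in $\sigma$. The solution $\vecb(0)$ is good, so it equals the current assets by maximality of the clearing vector. If $b_i(\bar\sigma)<L_i$ for both $i$, we choose $\sigma=\bar\sigma$.

Otherwise, we choose the infimum $\sigma^*$ of all $\sigma$ with $b_i(\sigma)\ge L_i$ for some $i$. By continuity of the payment functions, one-sided limits of $\vecb(\cdot)$ at $\sigma^*$ solve the system for $\sigma^*$, so $\vecb(\sigma^*)$ dominates them. Hence $b_i(\sigma^*)\ge L_i$ for some $i$: use the right limit if $\sigma^*<\bar\sigma$, and the case assumption otherwise. In particular, $\sigma^*>0$. The left limit is good, and so $\vecb(\sigma^*)$ is good.

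In both cases we obtain a feasible vector that dominates the current assets, so the gift is voluntary. In the second case, a bank becomes solvent.

Finally, suppose $w$ has given away all claims on $I$, which takes at most $m$ gifts. Then $\mu=0$ by~\eqref{eq:out}, and each bank in $I$ holds all claims on the other. Setting both $b_i$ to $\min_{i\in I}L_i$ gives a good solution, so one of the two banks is solvent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M$ be the largest assets in $V\setminus\{z\}$. If $M<K_{u_2}$, then $u_1$ and $u_2$ both have liabilities above $M$. We lift them to $M$ by Lemma~\ref{lem:lift} where necessary, and make one of them solvent by Lemma~\ref{lem:pair}. This first step changes no other assets.

Now some bank other than $z$ has assets at least $K_{u_2}$. We apply Lemma~\ref{lem:lift} to every bank $v$ whose assets are below $\min\{L_v,K_{u_2}\}$. Each bank in default is lifted at most three times, which gives the bound on the number of trades.
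\end{proof}

\subsection{Saving the Largest Bank}

We now assume proportional payments. Fix a bank $u$ in default. Let $D$ be the set of the other banks in default, and let $B=\max_{v\ne u}K_v$. With $\veca$ denoting the initial clearing vector, define
\[
H(\theta)=B\ln\frac1{1-\theta}+\sum_{v\in D}\min\{L_v-a_v,\ \theta L_v\},
\qquad
A^*=\inf_{0<\theta<1}\max\left\{\frac{a_u}{1-\theta},\ \frac{H(\theta)}{\theta}\right\}.
\]

The idea is as follows. Once the debt of $u$ is worth more than $B$, no single rescuer can hold it. The rest must be parked with banks that will gain when $u$ does. Only banks in default can gain, and only until they become solvent. Their deficits are therefore a resource that the rescue uses up. The logarithm accounts for the part of the debt that the rescuer can hold itself.

\begin{theorem}\label{thm:threshold}
Consider a network with divisible claims and proportional payments.
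\begin{enumerate}[(a)]
\item No sequence of voluntary trades raises the assets of $u$ above $A^*$.
\item Suppose the network is $\eps$-liquid and some solvent bank $h\ne z$ has size $B$. For every $A<A^*$ with $A\le L_u$, there is a finite sequence of voluntary trades after which $u$ has assets at least $A$ and all other banks are solvent.
\end{enumerate}
Thus, under the assumptions of (b), all banks can be saved if $L_u<A^*$, and $u$ cannot be saved if $L_u>A^*$.
\end{theorem}

If $D=\emptyset$, then $A^*=\max\{a_u,B\}$. For a second example, suppose that $a_u\le B$ and all banks in $D$ have the same recovery rate $a_v/L_v$. Then $A^*=\min\{xB,\ B+\sum_{v\in D}L_v\}$, where $x\ge1$ solves
\[
x-1-\ln x=\frac1B\sum_{v\in D}(L_v-a_v).
\]
In particular, saving the small banks first can make it impossible to save the large one.

\myparagraph{Upper Bound}
We charge each increase in the assets of $u$ to the holders of its debt.

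\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Suppose $u$ ends with assets $A$, so that $A\le L_u$. We must show $\theta A\le H(\theta)$ for every $\theta\in(0,1)$ with $(1-\theta)A>a_u$. Consider the trades that strictly raise the assets of $u$ to a level above $(1-\theta)A$. Number them $i=0,\dots,s-1$ \emph{backwards} in time. Let $A_i$ be the assets of $u$ after trade $i$, and set $A_s=(1-\theta)A$. Then $A_0=A$, and before trade $i$ the assets of $u$ are at most $A_{i+1}$.

Fix trade $i$, and let $\gamma_v$ be the fraction of the liabilities of $u$ that $v$ holds after it. The gain of a bank is the net value it receives in the trade, measured by the old payments, plus the increase in the value of its new holdings. The first term is negative for at most one bank $w$. The second is at least $\gamma_v(A_i-A_{i+1})$, since no payment falls.

Set $g_{v,i}=\gamma_v(A_i-A_{i+1})$ for $v\ne w$, and $g_{w,i}=0$. Then every bank $v$ gains at least $g_{v,i}$. Since $\gamma_wA_i\le B$ and $1-A_{i+1}/A_i\le\ln(A_i/A_{i+1})$, we have
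\begin{equation}\label{eq:step}
A_i-A_{i+1}\le B\ln\frac{A_i}{A_{i+1}}+\sum_{v\ne u}g_{v,i}.
\end{equation}

Let $G_{v,i}=\sum_{j<i}g_{v,j}$. Bank $v$ gains at least $G_{v,i}$ after trade $i$, and its assets never exceed $K_v$. Hence $\gamma_vA_i\le K_v-G_{v,i}$, which gives
\[
K_v-G_{v,i+1}\ge(K_v-G_{v,i})\,\frac{A_{i+1}}{A_i}.
\]
Combining these inequalities yields $G_{v,s}\le\theta K_v$. We also have $G_{v,s}\le K_v-a_v$, which is zero for solvent banks. Summing~\eqref{eq:step} over $i$ now gives $\theta A\le H(\theta)$.
\end{proof}

\myparagraph{Lower Bound}
Under the assumptions of (b), bank $h$ always has assets $B$. So Lemma~\ref{lem:lift} can lift any bank $v$ to any level up to $\min\{L_v,B\}$. This settles the case $A\le\max\{a_u,B\}$, and it allows us to save all of $D$ at the end. From now on, let $\max\{a_u,B\}<A<A^*$. Letting $\theta\to0$ in the definition of $A^*$ shows that $A<B+\sum_{v\in D}L_v$.

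We plan the rescue backwards in $N$ steps, where $N$ is large. Define $q\in(0,1)$ by $q^NA=\max\{a_u,B\}$, and let $\eta=1-q$ and $A_i=q^iA$. When $u$ has assets $A_i$, each bank $v\in D$ will have assets $k_{v,i}$, of which $y_{v,i}$ are claims on $u$.

Start with $k_{v,0}=qL_v$. In step $i=0,\dots,N-1$, sort $D$ by increasing ratio $r_{v,i}=a_v/k_{v,i}$. In this order, choose each $y_{v,i}\in[0,k_{v,i}]$ as large as possible until
\[
\sum_{v\in D}y_{v,i}=A_i-B,\qquad\text{and set}\qquad k_{v,i+1}=k_{v,i}-\eta\,y_{v,i}.
\]
At most one bank has $0<y_{v,i}<k_{v,i}$. For large $N$ the required sum can always be reached, because $q\sum_{v\in D}L_v\ge A-B$ and
\begin{equation}\label{eq:decay}
k_{v,i+1}\ge q\,k_{v,i},\qquad A_{i+1}-B\le q\,(A_i-B).
\end{equation}
The condition $A<A^*$ ensures that the plan does not start below the initial assets.

\begin{lemma}\label{lem:plan}
If $N$ is large enough, then $k_{v,N}\ge a_v$ for all $v\in D$.
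\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
Let $\veca^{i}$ assign $A_i$ to $u$, $k_{v,i}$ to each $v\in D$, and the initial assets to all other banks. By Lemmas~\ref{lem:lift} and~\ref{lem:plan}, we can reach a ready network with clearing vector $\veca^N$. It suffices to show how to get from a ready network with clearing vector $\veca^{i+1}$ to one with $\veca^i$.

Fix a claim $e^*$ with $\deb(e^*)\notin\{u,h\}$. Under every $\veca^j$ its value is at least $q^{N+1}\ell_{e^*}\ge q\,\ell_{e^*}B/A$. For large $N$, both this bound and $\eps/3$ exceed $\eta B$. Write $y_v=y_{v,i}$, and let $C=\{v\in D\mid y_v>0\}$ and $I=C\cup\{u\}$. We construct a network $\calG$ in which $\veca^{i+1}$ is feasible, measuring all values under $\veca^{i+1}$.
\begin{enumerate}
\item Each $v\in C$ receives the share $y_v/A_i$ of every claim on $u$. This has value $qy_v\le k_{v,i+1}$. Bank $h$ receives the remaining share $B/A_i$, of value $qB$, and a share of $e^*$ of value $\eta B$. Its holdings are now complete.

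\item Bank $u$ receives all remaining shares of claims on $C$. At most one $v\in C$ has $y_v<k_{v,i}$, and $k_{v,i}\le qB$. So their value is at most
\[
\sum_{v\in C}k_{v,i+1}=\sum_{v\in C}\bigl(qy_v+(k_{v,i}-y_v)\bigr)\le q(A_i-B)+qB=A_{i+1}.
\]

\item The broker receives cash $2\eps/3$. The remaining cash and claims are distributed so that every bank reaches its entry of $\veca^{i+1}$.

This is a transportation problem in which supply equals demand, by Lemma~\ref{lem:basic}(a). The only restriction is that no bank receives claims on itself. By Hall's condition, it suffices that for each debtor $t\notin I$, the remaining claims on $t$ do not exceed the unfilled demand of the other banks. These claims have value at most $B$. The banks in $I$ have unfilled demand at least $qB$, since so far they hold only claims on $I$, of which $h$ holds at least $qB$. The broker has unfilled demand at least $\eps/3\ge\eta B$. So the condition holds.

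\item The broker anchors all claims on $V\setminus I$, buying from banks other than $h$, and stays ready.
\end{enumerate}

The claims on $u$ are anchored by $h$. So only claims on $C$ can be unanchored, and no bank in $C$ holds any of them. By Lemma~\ref{lem:basic}(c), the clearing vector of $\calG$ is $\veca^{i+1}$. We reach $\calG$ by Lemma~\ref{lem:rewire}.

Now $h$ gives its share of $e^*$ to $u$. We check that $\veca^i$ is feasible afterwards. The claims on $u$ held by $v\in C$ gain $\eta y_v$ in value. Those held by $h$ gain $\eta B$, which makes up for the gift. Bank $u$ obtains the gift and the entire increase in the value of the claims on $C$, in total
\[
\eta B+\eta\sum_{v\in C}y_v=\eta A_i=A_i-A_{i+1}.
\]
No other bank is affected. By Lemma~\ref{lem:basic}(c) again, $\veca^i$ is the new clearing vector. Hence the gift is voluntary.
\end{proof}

If the next largest bank is itself in default, we lose at most a factor of two.

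\begin{corollary}
Consider an $\eps$-liquid network with divisible claims and proportional payments in which some bank $h\notin\{u,z\}$, solvent or not, has size $B$. For every $A<A^*/2$ with $A\le L_u$, voluntary trades can raise the assets of $u$ to at least $A$.
\end{corollary}
\begin{proof}
If $L_u\le B$, then Theorem~\ref{thm:main} with $u_1=h$ saves $u$. Otherwise, take $u_1=u$ and $u_2=h$. The first step in the proof of that theorem, followed by Lemma~\ref{lem:lift}, makes $h$ solvent and changes only $a_u$ and $a_h$. The resulting network is $\eps/2$-liquid. If $u$ is still in default, then $H(\theta)$ has dropped by at most $\theta B$ and is still at least $\theta B$. So the new threshold is at least $\max\{A^*-B,B\}\ge A^*/2$, and Theorem~\ref{thm:threshold}(b) applies.
\end{proof}

\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{3-Partition}, which is strongly NP-hard~\cite{GJ}. We are given integers $s_1,\dots,s_{3r}\in(T/4,T/2)$ with sum $S=rT$, and must decide whether they can be split into $r$ groups of sum $T$. We may assume $r\ge2$ and $s_i\ge2$.

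There are banks $u,w,g,t$ and $c_1,\dots,c_r$. Bank $w$ has cash 1, each $c_j$ has cash $T$, and there is no other cash. So $X=S+1$. The debts are as follows.
\begin{itemize}
\item Bank $u$ owes $2S$ to $w$ and $S$ to $g$. Call the latter claim $e$.
\item Bank $t$ owes $u$ two claims, of liabilities $3S-2$ and $1$. It owes $2S$ to $g$. For each $i$, it owes $w$ an \emph{item} claim of liability $s_i$.
\item Bank $w$ owes $3S$ to $t$, and $g$ owes $3S-1$ to $t$.
\end{itemize}
We also add a bank $h$ and eight further banks, each of which owes $2S$ to $h$ and is owed $2S$ by $h$.

The clearing vector has $a_u=3S-1$, $a_w=3S+\frac13$, $a_g=3S-\frac13$, $a_t=6S-1$ and $a_h=16S$. Only $u$ is in default, and $p_e=S-\frac13$. Since $\ell=3S$, condition (ii) holds. Condition (iii) holds because $t$ is solvent.

Suppose a partition exists. Then $w$ sells the items of group $j$ to $c_j$ and buys $e$, all in fair trades. It is left with cash $\frac43$. It buys the unit claim from $u$ for a return of 1 and gives it back. This gift is voluntary and saves $u$.

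Conversely, suppose $u$ can be saved, and consider the trades before the first change of $\veca$. By Lemma~\ref{lem:one} they are fair, so claims of value above $X$ do not move. Only the items, the unit claim and $e$ can move. For each bank, its cash plus the value of its movable claims is invariant. This amount is $S+1$ for $w$, $S-\frac13$ for $g$, $T$ for each $c_j$, $1$ for $u$, and $0$ for all other banks.

By Lemma~\ref{lem:one}, one bank eventually holds both claims on $u$. The larger one stays with $w$, so $g$ must sell $e$. Just before it first does so, the buyer has cash at least $S-\frac13$ and must therefore be $w$. At this moment, the invariant leaves no room for an item at any bank other than $c_1,\dots,c_r$. Each of these holds items of total value at most $T$, which gives a partition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
For large $N$, all ratios $r_{v,0}$ are at most 1. Say that $v$ is \emph{used} in step $i$ if $y_{v,i}>0$, and \emph{fully used} if $y_{v,i}=k_{v,i}$. A step multiplies each ratio by a factor in $[1,1/q]$. The factor is $1$ for unused banks and $1/q$ for fully used ones.

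We first observe that an inequality $r_{v,i}\ge q\,r_{v',i}$ persists in all later steps. This is immediate for the next step if $r_{v,i}\ge r_{v',i}$. Otherwise $v$ precedes $v'$ in the order, so $v$ is fully used or $v'$ is unused.

Suppose the ratio of some bank $v^*$ first exceeds 1 as a result of step $i$. Then $v^*$ is used in this step. Let $\theta=1-q^{i+1}$. We claim that every $v\in D$ satisfies
\begin{equation}\label{eq:spent}
k_{v,0}-k_{v,i+1}\ge\min\{L_v-a_v,\ \theta L_v\}-2\eta L_v.
\end{equation}
If $v$ is fully used in all steps $0,\dots,i$, the left-hand side equals $\theta qL_v$, and \eqref{eq:spent} holds.

Otherwise, $v$ is not fully used in some step $j\le i$. Let $P$ consist of $v$ and the banks preceding it in that step. Then $\sum_{v'\in P}k_{v',j}\ge A_j-B$. By~\eqref{eq:decay}, also $\sum_{v'\in P}k_{v',i}\ge A_i-B$. So step $i$ uses no bank that comes after all members of $P$. Hence $r_{v^*,i}\le r_{v',i}$ for some $v'\in P$.

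Since $r_{v,j}\ge r_{v',j}$, persistence gives $r_{v,i}\ge q\,r_{v',i}\ge q\,r_{v^*,i}$. Applying it once more gives $r_{v,i+1}\ge q\,r_{v^*,i+1}>q$. Thus $qk_{v,i+1}<a_v$, so $k_{v,i+1}\le a_v+\eta L_v$. This proves~\eqref{eq:spent}.

The left-hand sides of~\eqref{eq:spent} sum to $\sum_{j\le i}\eta(A_j-B)=\theta A-(i+1)\eta B$. Since $\eta\ge q\ln(1/q)$, we have $(i+1)\eta\ge q\ln\frac1{1-\theta}$. Therefore
\[
\theta A\ge qH(\theta)-2\eta\sum_{v\in D}L_v.
\]
We also have $(1-\theta)A=A_{i+1}\ge a_u$, so $a_u/(1-\theta)\le A<A^*$. The definition of $A^*$ then gives $H(\theta)\ge\theta A^*$, and hence
\[
\theta\,(qA^*-A)\le2\eta\sum_{v\in D}L_v.
\]
Finally, $(1-\theta)\,qL_{v^*}\le k_{v^*,i+1}<a_{v^*}$ implies $\theta\ge\min_{v\in D}(1-a_v/L_v)-\eta$. As $N$ grows, $\eta\to0$ and $q\to1$. The left-hand side of the last display stays bounded away from zero, while the right-hand side tends to zero. So no such $v^*$ exists for large $N$.
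\end{proof}

\end{document}
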